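\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\eps}{\varepsilon}

\title{The cost of Neumann null controls for large data in a 1d wave equation with a non-linearity of type $s\ln^2 s$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $\partial_{tt}y-\partial_{xx}y+c_f\,y\ln^2(1+|y|)=0$ on $(0,1)$, with a Dirichlet condition at one end and a Neumann control at the other. We prove that the minimal $L^2$ norm of a null control in time $T$, for the worst initial data of norm at most $R$ in $H^1\times L^2$, is $R^{\gamma+o(1)}$ as $R\to+\infty$, and we compute $\gamma$. If $c_f<0$, then $\gamma=\exp\sqrt{|c_f|}$ for every $T\ge2$. If $c_f>0$, then $\gamma=\exp\sqrt{c_f}$ for $T=2$, but $\gamma=1$ for every $T>2$. This drop is obtained with a short pulse which uses the non-linearity to absorb the solution. The exponents are the same for a class of odd monotone non-linearities with the same growth, and $c_f$ need not be small.
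\end{abstract}

\section{Introduction and main results}

Set $\Omega:=(0,1)$ and, for $T\ge2$, $Q_T:=\Omega\times(0,T)$. We write $H^1_{(0)}(\Omega)$ for the functions of $H^1(\Omega)$ which vanish at $0$. The state space is $\HH:=H^1_{(0)}(\Omega)\times L^2(\Omega)$, with $\|u\|_\HH^2:=\|u_0'\|^2_{L^2(\Omega)}+\|u_1\|^2_{L^2(\Omega)}$ for $u=(u_0,u_1)$. We study the system
\begin{equation}\tag{$\star$}\label{sys}
\left\{\begin{aligned}
&\partial_{tt}y-\partial_{xx}y+f(y)=0, && Q_T,\\
&y(0,\cdot)=0,\quad \partial_xy(1,\cdot)=v, && (0,T),\\
&\big(y(\cdot,0),\partial_ty(\cdot,0)\big)=u, && \Omega.
\end{aligned}\right.
\end{equation}
A function $v\in L^2(0,T)$ is a \emph{null control} for $u$ if \eqref{sys} has a weak solution with $(y,\partial_ty)\in C^0([0,T];\HH)$ and $y(\cdot,T)=\partial_ty(\cdot,T)=0$. The cost of one datum and the cost of a ball are
\[
\cC_T(u):=\inf\big\{\|v\|_{L^2(0,T)};\ v\text{ is a null control for }u\big\},\qquad
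\cK_T(R):=\sup_{\|u\|_\HH\le R}\cC_T(u).
\]
Throughout, $f\in C^1(\R)$ satisfies
\begin{equation}\tag{H}\label{H}
f\text{ is odd},\qquad \lim_{r\to+\infty}\frac{f'(r)}{\ln^2r}=c_f\in\R\setminus\{0\},\qquad
\frac{f(r)}{c_f\,r}\text{ is non-negative and non-decreasing for }r>0.
\end{equation}
The model case is the non-linearity used in the experiments of Claret \cite[Section 5]{Cla24},
\begin{equation}\label{model}
f(r)=c_f\,r\ln^2(1+|r|).
\end{equation}
We ask how fast $\cK_T(R)$ grows with $R$, and whether a longer control time slows this growth. The answer is our main result.

\begin{theorem}\label{T1}
Assume \eqref{H} and $T\ge2$. Then $\cK_T(R)$ is finite for all $R$, and
\[
\lim_{R\to+\infty}\frac{\ln\cK_T(R)}{\ln R}=
\begin{cases}
\exp\sqrt{|c_f|}&\text{if }c_f<0\text{ and }T\ge2,\\
\exp\sqrt{c_f}&\text{if }c_f>0\text{ and }T=2,\\
1&\text{if }c_f>0\text{ and }T>2.
\end{cases}
\]
\end{theorem}

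The existence of controls at this growth rate goes back to Zuazua \cite{Zua93}, under the condition that $\limsup_{|r|\to\infty}|f(r)|/(|r|\ln^2|r|)<\beta$ with $\beta$ small. Cannarsa, Komornik and Loreti \cite{CKL99,CKL02} weakened the condition to one involving iterated logarithms, without smallness. M\"unch and Tr\'elat \cite{MT22} gave a convergent construction of controls, and Claret \cite{Cla24} treated the Neumann problem \eqref{sys} for $T>2$.

Much less is known about the size of the controls. The fixed-point argument of \cite{Zua93,Cla24} rests on an observability constant of the form $Ce^{C\sqrt{\|A\|_\infty}}$ for a potential $A$. It gives $\cK_T(R)\le CR^{1/(1-C\sqrt\beta)}$ for small $\beta$ and large $R$, with an unspecified constant $C$. The Carleman method of \cite{CLM23}, for slower growth in any dimension, uses a parameter which is logarithmic in the data, and so also leads to an unspecified power. We know of no earlier super-linear lower bound for $\cK_T$, and of no determination of its exponent for either sign of $c_f$.

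Theorem \ref{T1} comes with two statements on individual data. In the focusing case $c_f<0$, the exponent along a ray depends on the distance from the support of the data to the uncontrolled end.

\begin{theorem}\label{T2}
Assume \eqref{H} with $c_f<0$, and $T\ge2$. Let $u\in\HH\setminus\{0\}$ satisfy $u_0\ge0$ and $u_0'+u_1\ge0$, and let $a\in[0,1)$ be the largest number such that $u$ vanishes on $(0,a)$. Then
\[
\lim_{R\to+\infty}\frac{\ln\cC_T(\pm Ru)}{\ln R}=\exp\sqrt{|c_f|(1-a^2)}.
\]
\end{theorem}

Here $\sqrt{1-a^2}$ is the largest Lorentzian length of a path which starts from the support of $u$ and stays in the region that the control cannot reach. The solution grows along this path. A virial identity, as in Levine's concavity method \cite{Lev74}, then shows that the control must be almost as large as the solution, whatever the time $T$.

In the defocusing case, all large data have almost linear cost as soon as $T>2$.

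\begin{theorem}\label{T3}
Assume \eqref{H} with $c_f>0$, and $T>2$. Then $\ln\cC_T(u)/\ln\|u\|_\HH\to1$ as $\|u\|_\HH\to+\infty$. Moreover, there is an absolute constant $N$ such that, if $f$ is given by \eqref{model} and $\|u\|_\HH$ is large enough in terms of $c_f$ and $T$,
\[
\|u\|_\HH\,(\ln\|u\|_\HH)^{-5}\le\cC_T(u)\le\|u\|_\HH\,(\ln\|u\|_\HH)^{N}.
\]
\end{theorem}

This is a non-linear effect: if $f(y)$ is frozen to $c_f(\ln^2R)\,y$, a positive power of $R$ is lost for every $T$ (Remark \ref{Rlin}). Our control begins with a very short pulse, slightly larger than the data. Through the term $f(y)$, the pulse leaves a wake behind it, and we show that this wake can be prescribed. We make it almost zero while the pulse travels towards $x=0$. After the reflection, we make it cancel the waves that the pulse meets, so that the solution vanishes behind the outgoing pulse.

Several known ideas enter this construction. Going through a large auxiliary state is the principle of Coron's return method \cite{Cor07}. Creating new directions with large short inputs is the saturation method of Agrachev and Sarychev \cite{AS05}, in the form of \cite{GHM17,Ner19}; see \cite{BPP26,BDP26} for wave equations with bilinear or distributed controls. Approximation by sums of functions $f(\sigma s+b)$ is classical for neural networks \cite{LLPS93,MM95}. Here we apply these ideas to a boundary control, with a characteristic variable as time, and we keep the total loss below every power of $R$.

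\medskip
\textbf{Outline.} Section \ref{S2} collects estimates in characteristic coordinates. Section \ref{S3} bounds a controlled state by its control. Section \ref{S4} proves Theorem \ref{T2} and the first two cases of Theorem \ref{T1}. Section \ref{S5} proves Theorem \ref{T3}, which gives the third case. Section \ref{S6} compares the results with the simulations of \cite{Cla24}, and Section \ref{S7} lists open questions.

\medskip
\textbf{Notation.} Constants $C$ depend only on $f$ and $T$. We set $\kappa:=\sqrt{|c_f|}$, $g:=\operatorname{sign}(c_f)f$ and $G(r):=\int_0^rg$. By \eqref{H}, $g$ is odd and non-decreasing, $|g'(r)|\le C\ln^2(e+|r|)$, and
\begin{equation}\label{g}
0\le2G(r)\le rg(r),\qquad g(r)\sim\kappa^2r\ln^2r,\qquad 2G(r)\sim\kappa^2r^2\ln^2r\quad(r\to+\infty).
\end{equation}
The \emph{truncation} of $g$ at level $M$ is the globally Lipschitz function $r\mapsto g(\max(-M,\min(r,M)))$.

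\section{The equation in characteristic coordinates}\label{S2}

We put
\[
\xi:=\frac{t+x-1}{2},\qquad\eta:=\frac{t-x-1}{2},\qquad y[\xi,\eta]:=y(\xi-\eta,\,1+\xi+\eta).
\]
The equation becomes $\partial_\xi\partial_\eta y+f(y)=0$. Moreover $2\partial_x=\partial_\xi-\partial_\eta$ and $\mathrm{d}x\dd t=2\dd\xi\dd\eta$.

\subsection{Upper and lower bounds for the growth}

Let $Z_A$ solve $Z''=g(Z)$, $Z(0)=A>0$, $Z'(0)=0$. Since $0\le Z_A'\le\sqrt{2G(Z_A)}$, \eqref{g} shows that $Z_A$ is global and that $(\ln\ln Z_A)'\le\kappa+o(1)$ as $A\to+\infty$. Hence, for fixed $s\ge0$,
\begin{equation}\label{Z}
Z_A(s)\le A^{e^{\kappa s}+o(1)}.
\end{equation}

\begin{lemma}\label{Lup}
Let $\ell(p,q)=\theta p+\theta^{-1}q+\ell_0$ with $\theta>0$. Let $w\ge0$ be bounded and measurable on $\R^2$, zero on $\{\ell<0\}$, and such that $w(p,q)\le A+\int_{-\infty}^p\int_{-\infty}^qg(w)$. Then $w\le Z_A(s)$ on $\{\ell\le s\}$ for all $s\ge0$.
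\end{lemma}

\begin{proof}
Let $\bar w(s):=\sup_{\{\ell\le s\}}w$. The part of the quadrant $\{p'\le p,\ q'\le q\}$ where $\ell(p',q')\ge\ell(p,q)-r$ has area $r^2/2$. Therefore $\bar w(s)\le A+\int_0^s(s-r)g(\bar w(r))\dd r$. The function $Z_A$ satisfies this relation with equality. As $g$ is non-decreasing and locally Lipschitz, Gronwall's lemma gives $(\bar w-Z_A)_+=0$.
\end{proof}

The next lemma shows that non-negative solutions reach this rate. It uses a half-relaxed limit in the sense of \cite{BP87}.

\begin{lemma}\label{Llow}
Let $U\subset\R^2$ be open and convex. Let $(w_R)_{R>1}$ be continuous non-negative functions on $U$ such that
\begin{equation}\label{rect}
w_R(p_1,q_1)\ge\int_{p_0}^{p_1}\!\!\int_{q_0}^{q_1}g(w_R)\qquad\text{whenever }[p_0,p_1]\times[q_0,q_1]\subset U.
\end{equation}
Set $S(X):=\liminf_{R\to+\infty,\,X'\to X}\ln w_R(X')/\ln R$. If $X_0,X_1\in U$, $X_1-X_0=(p,q)$ with $p,q>0$, and $S(X_0)\ge\alpha>0$, then $S(X_1)\ge\alpha\,e^{2\kappa\sqrt{pq}}$.
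\end{lemma}

\begin{proof}
Suppose first that $X_0=0$ and $[0,p]\times[0,q]\subset U$. Fix $\alpha'\in(0,\alpha)$. There is $\eps>0$ such that $[-\eps,p+\eps]\times[-\eps,q+\eps]\subset U$ and $w_R\ge R^{\alpha'}$ on $[-\eps,0]^2$ for large $R$. Put $m^2:=g(R^{\alpha'})/R^{\alpha'}$, so that $m\sim\kappa\alpha'\ln R$. Once $\eps m\ge1$, \eqref{rect} gives
\[
w_R(p',q')\ge R^{\alpha'}+\int_0^{p'}\!\!\int_0^{q'}g(w_R)\qquad\text{on }[0,p+\eps]\times[0,q+\eps].
\]
On this rectangle we thus have $w_R\ge R^{\alpha'}$, hence $g(w_R)\ge m^2w_R$. Iterating,
\[
w_R(p',q')\ge R^{\alpha'}\sum_{n\ge0}\frac{(m^2p'q')^n}{(n!)^2}=R^{\alpha'}I_0\big(2m\sqrt{p'q'}\big).
\]
The modified Bessel function satisfies $\ln I_0(r)\sim r$ at $+\infty$. Letting $R\to+\infty$ and then $\alpha'\to\alpha$, we get $S(X_1)\ge\alpha(1+2\kappa\sqrt{pq})$.

In general, cut $[X_0,X_1]$ into $n$ equal segments. For large $n$ the first step applies to each of them, so $S(X_1)\ge\alpha(1+2\kappa\sqrt{pq}/n)^n$. Let $n\to\infty$.
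\end{proof}

\subsection{Goursat problems}

Our controlled solutions are assembled from solutions of
\begin{equation}\tag{G$_\pm$}\label{Gour}
z(p,q)=\alpha(p)+\beta(q)\pm\int_0^p\!\!\int_0^qg(z)
\end{equation}
on rectangles with a vertex at the origin, where $\alpha,\beta\in H^1$ and $\alpha(0)=0$. If $g$ is truncated, Picard iteration gives a unique continuous solution, which depends continuously on $(\alpha,\beta)$ in the uniform norm. Lemma \ref{Lup} bounds $|z|$ independently of the truncation level, so \eqref{Gour} itself has a unique continuous solution. It satisfies
\begin{equation}\label{transport}
\partial_pz=\alpha'(p)\pm\int_0^qg(z(p,q'))\dd q',\qquad\partial_qz=\beta'(q)\pm\int_0^pg(z(p',q))\dd p'.
\end{equation}

We use two standard consequences of d'Alembert's formula. A finite energy solution of the wave equation satisfies the corresponding integral equation on each characteristic rectangle of its domain. Conversely, by \eqref{transport}, such solutions on adjacent regions which agree on a common characteristic glue into a finite energy solution, and $\partial_xy$ has an $L^2$ trace on $x=1$.

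\begin{lemma}\label{Len}
If $z$ solves $(\mathrm G_-)$ on $[0,1]^2$, with $g$ or a truncation of $g$, then
\[
\|\partial_pz(\cdot,q)\|^2_{L^2(0,1)}\le\|\alpha'\|^2_{L^2(0,1)}+2G(\|\beta\|_\infty),\qquad q\in[0,1].
\]
\end{lemma}

\begin{proof}
Integrate $\partial_q\big((\partial_pz)^2\big)+2\partial_p\big(G(z)\big)=0$ over $(0,1)\times(0,q)$ and use $G\ge0$. The primitive of a truncation lies between $0$ and $G$, so the same argument applies to it.
\end{proof}

\subsection{The triangle that the control does not reach}

Let $\Delta:=\{x\ge0,\ t\ge0,\ x+t\le1\}$. In $\Delta$, every solution of \eqref{sys} satisfies
\begin{equation}\label{duh}
y(x,t)=y^{\lin}(x,t)-\iint_{D(x,t)}f(y)\dd\xi'\dd\eta',\qquad
y^{\lin}(x,t):=u_0\big((x-t)_+\big)+\frac12\int_{|x-t|}^{x+t}(u_0'+u_1),
\end{equation}
where $D(x,t):=\Delta\cap\{\eta\le\xi'\le\xi,\ \eta'\le\eta\}$. This set contains every characteristic rectangle included in $\Delta$ whose top vertex is $(x,t)$.

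\begin{lemma}\label{Ltri}
Let $\|u\|_\HH\le R$, with $u=0$ on $(0,a)$ for some $a\in[0,1)$. Then \eqref{duh} has a unique continuous solution $\bar y$, and
\begin{equation}\label{ybar}
\|\bar y\|_{L^\infty(\Delta)}\le Z_{2R}\big(\sqrt{1-a^2}\big).
\end{equation}
Its trace $\phi(\eta):=\bar y[0,\eta]$, $\eta\in[-1,0]$, on the side $x+t=1$ satisfies $\phi(0)=0$ and $\|\phi'\|_{L^2}\le C(R+\|f(\bar y)\|_\infty)$. If $c_f>0$, then
\begin{equation}\label{flux}
\|\phi'\|^2_{L^2(-1,0)}+2\int_{-1}^0G(\phi)=\|u\|_\HH^2+2\int_0^1G(u_0).
\end{equation}
\end{lemma}

\begin{proof}
With $f$ truncated, \eqref{duh} has a unique solution, and it vanishes for $x+t\le a$. The function
\[
\ell:=\frac{t+ax-a^2}{\sqrt{1-a^2}}=\sqrt{\frac{1+a}{1-a}}\;\xi+\sqrt{\frac{1-a}{1+a}}\;\eta+\sqrt{1-a^2}
\]
lies between $0$ and $\sqrt{1-a^2}$ on $\Delta\cap\{x+t\ge a\}$. Since $|y^{\lin}|\le2R$, Lemma \ref{Lup} applied to $|\bar y|\mathbf 1_\Delta$ gives \eqref{ybar}, and the truncation can be removed. The bound on $\phi'$ follows by extending $\bar y$ oddly in $x$ and integrating $\partial_\xi(\partial_\eta\bar y)=-f(\bar y)$ from $t=0$. Finally, \eqref{flux} is the energy identity on $\Delta$.
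\end{proof}

By time reversal and uniqueness, a solution which is at rest at time $T$ vanishes in the triangle $\{t\ge T-1+x\}$.

\section{An estimate of the state by the control}\label{S3}

Only $\partial_xy(1,\cdot)$ enters the cost, and for $c_f<0$ the energy is not coercive. A very large state could therefore, a priori, be brought to rest by a much smaller control. The following estimate excludes this.

\begin{proposition}\label{Pstate}
Let $v$ be a null control for $u$, let $y$ be the associated solution, and set $\mathcal N:=\max_t\|(y,\partial_ty)(\cdot,t)\|_\HH$, so that $\mathcal N\ge\|y\|_{L^\infty(Q_T)}$. Then
\[
\frac{\mathcal N}{\ln^4(e+\mathcal N)}\le C\big(\|v\|_{L^2(0,T)}+\iota\|u_0\|_{L^2(\Omega)}\big),\qquad
\iota:=\begin{cases}0&\text{if }c_f>0,\\1&\text{if }c_f<0.\end{cases}
\]
\end{proposition}

\begin{proof}
Write $l:=\ln(e+\mathcal N)$, so that $|f(y)|\le Cl^2|y|$. We apply backward in time the energy and trace estimates for the linear equation with source $-f(y)$ (see \cite[Theorem 4]{Cla24}, with zero potential). They read
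\begin{equation}\label{lin}
\mathcal N+\|\partial_ty(1,\cdot)\|_{L^2(0,T)}\le C\big(\|v\|_{L^2}+\|f(y)\|_{L^2(Q_T)}\big)\le C\big(\|v\|_{L^2}+l^2\|y\|_{L^2(Q_T)}\big).
\end{equation}
Put $d:=\|v\|_{L^2}\|\partial_ty(1,\cdot)\|_{L^2}$. The energy
\[
E(t):=\int_\Omega\tfrac12(\partial_ty)^2+\tfrac12(\partial_xy)^2+\operatorname{sign}(c_f)\,G(y)\dd x
\]
satisfies $E'=v\,\partial_ty(1,\cdot)$ and $E(T)=0$. Hence $|E|\le d$. We claim that
\begin{equation}\label{vir}
\int_0^Tt\,\|\partial_ty(\cdot,t)\|^2_{L^2(\Omega)}\dd t\le C\big(d+\iota\|u_0\|^2_{L^2(\Omega)}\big).
\end{equation}
For $c_f>0$ this follows from $E\le d$. For $c_f<0$, let $\mathcal M(t):=\frac12\|y(\cdot,t)\|^2_{L^2(\Omega)}$. Testing the equation with $y$ gives
\[
\mathcal M''=2\|\partial_ty\|^2_{L^2(\Omega)}-2E+\int_\Omega\big(yg(y)-2G(y)\big)\dd x+v\,y(1,\cdot).
\]
The integral is non-negative by \eqref{g}. Since $y$ is at rest at time $T$, we have $\int_0^Tt\mathcal M''\dd t=\mathcal M(0)$ and $\|y(1,\cdot)\|_{L^2}\le T\|\partial_ty(1,\cdot)\|_{L^2}$. Multiplying by $t$ and integrating proves \eqref{vir}.

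Next, the identity $\|y\|^2_{L^2(Q_T)}=-2\int_{Q_T}t\,y\,\partial_ty$ shows that $\|y\|^2_{L^2(Q_T)}$ is at most $4T$ times the left side of \eqref{vir}. Bounding $d$ by \eqref{lin}, we obtain
\[
\|y\|^2_{L^2(Q_T)}\le C\big(\|v\|_{L^2}^2+l^2\|v\|_{L^2}\|y\|_{L^2(Q_T)}+\iota\|u_0\|^2_{L^2}\big).
\]
Thus $\|y\|_{L^2(Q_T)}\le C(l^2\|v\|_{L^2}+\iota\|u_0\|_{L^2})$, and \eqref{lin} gives the result.
\end{proof}

\section{The focusing case and the minimal time}\label{S4}

\subsection{Upper bounds by a sidewise construction}\label{S41}

We exchange the roles of $x$ and $t$, as is usual in one dimension \cite{Zua93,CKL99}. Let $\|u\|_\HH\le R$, let $\bar y$ and $\phi$ be given by Lemma \ref{Ltri}, and let $z$ solve
\begin{equation}\label{side}
z(p,q)=\phi(-q)+\int_0^p\!\!\int_0^qf(z),\qquad(p,q)\in[0,1]^2.
\end{equation}
Define $y:=\bar y$ on $\Delta$, $y:=0$ for $t\ge1+x$, and $y[p,-q]:=z(p,q)$ on the remaining triangle $\Delta':=\{p,q\ge0,\ p+q\le1\}$. The pieces agree on the two characteristics which separate them, so $v:=\partial_xy(1,\cdot)$ is a null control in time $2$. Conversely, by uniqueness in each of the three triangles, this $y$ is the \emph{only} null controlled solution when $T=2$. From \eqref{transport} and Lemma \ref{Ltri},
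\begin{equation}\label{cost2}
\cC_T(u)\le\cC_2(u)\le C\big(R+\|f(\bar y)\|_{L^\infty(\Delta)}+\|f(z)\|_{L^\infty(\Delta')}\big).
\end{equation}

If $c_f<0$, Lemma \ref{Len} gives $\|z\|_\infty\le\|\phi\|_\infty+\sqrt{2G(\|\phi\|_\infty)}$. Together with \eqref{Z} and \eqref{ybar}, this shows that, uniformly for data vanishing on $(0,a)$,
\begin{equation}\label{upfoc}
\cC_T(u)\le R^{\exp(\kappa\sqrt{1-a^2})+o(1)}.
\end{equation}

If $c_f>0$, \eqref{flux} gives $\|\phi\|_\infty\le A:=CR\ln(e+R)$, and Lemma \ref{Lup} with $\ell=p+q$ gives $|z|\le Z_A(1)$ on $\Delta'$.

For both signs we conclude that $\cK_T(R)$ is finite and that $\cK_T(R)\le R^{e^\kappa+o(1)}$.

\subsection{Proof of Theorem \ref{T2} and of Theorem \ref{T1} for $c_f<0$}

\begin{proof}
Since $f$ is odd, it suffices to consider $Ru$. The upper bound is \eqref{upfoc}. Let $\bar y_R$ be the solution of \eqref{duh} with datum $Ru$, and let $y^{\lin}$ correspond to $u$. The assumptions on $u$ give $y^{\lin}\ge0$. As $-f=g$, the Picard iterates of the truncated equation are non-negative. Hence $\bar y_R\ge Ry^{\lin}\ge0$, and by \eqref{duh} the family $(\bar y_R)$ satisfies \eqref{rect} in the interior $U$ of $\Delta$, in the coordinates $(\xi,\eta)$.

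There are points $X_0\in U$ arbitrarily close to $(x,t)=(a,0)$ at which $y^{\lin}>0$. Otherwise $u_0$ and $u_0'+u_1$ would vanish on some interval $(a,a+\eps)$, contrary to the definition of $a$. At such points $S(X_0)\ge1$. Choose $X_1\in U$ close to $(x,t)=(0,1)$. In characteristic coordinates, $X_1-X_0$ is close to $\big(\frac{1-a}2,\frac{1+a}2\big)$. Lemma \ref{Llow} therefore yields
\[
\|\bar y_R\|_{L^\infty(\Delta)}\ge R^{\gamma-o(1)},\qquad\gamma:=\exp\big(\kappa\sqrt{1-a^2}\big)>1.
\]
Every controlled solution equals $\bar y_R$ on $\Delta$. By Proposition \ref{Pstate}, every null control for $Ru$ satisfies $\|v\|_{L^2}\ge R^{\gamma-o(1)}-R\|u_0\|_{L^2}$. This proves Theorem \ref{T2}. A profile with $a=0$ and $\|u\|_\HH=1$ gives the first case of Theorem \ref{T1}.
\end{proof}

\subsection{Proof of Theorem \ref{T1} for $c_f>0$ and $T=2$}

\begin{proof}
Only the lower bound remains. We prescribe the trace $\phi(\eta):=-\eta R/\ln^2R$ and solve backward in time. Let $w$ solve $(\mathrm G_-)$ on $[0,1]^2$ with $\alpha(p)=-\phi(-p)$ and $\beta(q)=\phi(-q)$. By oddness and uniqueness, $w(q,p)=-w(p,q)$. So $\bar y[\xi,\eta]:=w(-\xi,-\eta)$ is a solution in $\Delta$ which vanishes on $x=0$ and has trace $\phi$. By \eqref{flux} and \eqref{g}, its initial datum $u^R$ satisfies $\|u^R\|_\HH\le R$ for large $R$.

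The only null controlled solution for $u^R$ in time $2$ is given in $\Delta'$ by the solution $z_R$ of \eqref{side}, where now $f=g$. As above, $z_R\ge qR/\ln^2R\ge0$, and \eqref{rect} holds in the interior of $\Delta'$. We apply Lemma \ref{Llow} with $\alpha=1$, $X_0=(\eps,\eps)$ and $X_1=(\frac12-\eps,\frac12-\eps)$, and let $\eps\to0$. This gives $\|z_R\|_{L^\infty(\Delta')}\ge R^{e^\kappa-o(1)}$. By Proposition \ref{Pstate}, $\cC_2(u^R)\ge R^{e^\kappa-o(1)}$.
\end{proof}

\section{The defocusing case in time $T>2$}\label{S5}

In this section $c_f>0$, so $f=g$, and $T>2$. Fix a real even Schwartz function $\Theta$ whose Fourier transform $\int\Theta(s)e^{-i\omega s}\dd s$ equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. The mean slope of $f$ at amplitude $\lambda>0$ is
\[
\Gamma(\lambda):=\int_\R f'(\lambda s)\Theta(s)\dd s.
\]
We call $\lambda$ \emph{admissible} if $\Gamma(2\lambda)-\Gamma(\lambda)\ge2$. This says that $f$ is not too close to a linear function at amplitude $\lambda$. Given $R$, we set
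\begin{equation}\label{par1}
L:=\ln R,\qquad\rho:=RL^2,\qquad\mu:=L^3,\qquad P:=L^{200}.
\end{equation}
The main step is the following bound.

\begin{proposition}\label{Pmain}
Let $R$ be large enough in terms of $f$ and $T$. If $\lambda\in[P^6\rho,R^{5/4}]$ is admissible, then $\cK_T(R)\le R\,(\lambda/R)^8$.
\end{proposition}

In Sections \ref{S51}--\ref{S53}, $R$ is large, $\lambda$ is as in Proposition \ref{Pmain}, and \emph{$f$ is replaced by its truncation at level $R^2$}. Thus $f$ is odd and $\mu$-Lipschitz on $\R$. The truncation changes $\Gamma(\lambda)$ and $\Gamma(2\lambda)$ by $o(1)$, because $R^2/\lambda\ge R^{3/4}$ and $\Theta$ decays rapidly. So their difference remains at least $1$. We will check at the end that our solution stays below the truncation level. We also set
\begin{equation}\label{par2}
\Sigma:=P\lambda,\qquad\tau:=\frac{P\rho}{\lambda},\qquad\text{so that}\qquad
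\tau\le P^{-5},\qquad\tau\Sigma=P^2\rho,\qquad\Sigma\tau^{-2}\le R^{7/4}.
\end{equation}
The number $\tau$ will be the width of the pulse. The wakes to be produced belong to
\[
\mathcal W:=\big\{\psi\in H^1(0,1);\ \|\psi\|_{H^1(0,1)}\le L^5\rho\big\},
\]
a compact convex subset of $L^2(0,1)$. We extend its elements by zero on $(-1,0)$.

\subsection{Approximation by translates and dilates of $f$}\label{S51}

\begin{lemma}\label{Lapp}
There are an integer $J\le P$, numbers $\sigma_j,b_j\in[-\Sigma,\Sigma]$, and maps $t_j:\mathcal W\to[0,\infty)$ which are continuous for the $L^2$ norm, $1\le j\le J$, such that for all $\psi\in\mathcal W$
\[
\sum_jt_j(\psi)\le\frac\tau4,\qquad
\Big\|\psi-\sum_jt_j(\psi)f(\sigma_j\,\cdot+b_j)\Big\|_{L^2(-1,1)}\le\frac\rho L.
\]
\end{lemma}

\begin{proof}
Let $f_\lambda(s):=f(\lambda s)/\lambda$, which is $\mu$-Lipschitz and vanishes at $0$. Let $\nu:=L^{-21}$.

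\emph{Step 1: selecting a frequency.} The function $\Psi(s):=\frac12\Theta(s/2)-\Theta(s)$ has spectrum in $\{\frac12\le|\omega|\le2\}$, and admissibility gives $(f_\lambda'*\Psi)(0)\ge1$. Fix $\chi\in C_c^\infty(-1,1)$ with $\sum_{n\in\mathbb Z}\chi(\cdot-n)=1$, and split $\widehat\Psi$ into the pieces $\widehat\Psi\,\chi(\cdot/\nu-n)$. At most $C/\nu$ of them are non-zero. Hence one of them, say $\widehat\Xi$, is such that
\[
B:=f_\lambda'*\Xi=f_\lambda*\Xi'\qquad\text{satisfies}\qquad|B(0)|\ge\nu/C.
\]
The support of $\widehat\Xi$ lies in $(\omega-\nu,\omega+\nu)$ for some $\omega$ with $\frac14\le|\omega|\le3$. Integration by parts gives $|\Xi(s)|+|\Xi'(s)|\le C\nu(1+\nu|s|)^{-3}$. In particular $\|B\|_\infty\le C\mu$.

\emph{Step 2: selecting a point.} As for Peetre's maximal function \cite{Pee75}, let $s_0$ maximize $|B(s)|/(1+\nu|s|)$. Then $|B(s_0)|\ge\nu/C$ and $|s_0|\le C\mu\nu^{-2}$. The function $V(s):=e^{-i\omega s}B(s_0+s)/B(s_0)$ satisfies $V(0)=1$ and $|V(s)|\le1+\nu|s|$. Its spectrum lies in $(-\nu,\nu)$, so $V=V*\nu\Theta(\nu\,\cdot)$. Differentiating, we get $|V'(s)|\le C\nu$ for $|s|\le1/\nu$. Thus
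\[
\big|e^{i\omega s}-B(s_0+s)/B(s_0)\big|\le C\nu|s|,\qquad|s|\le1/\nu.
\]

\emph{Step 3: discretization.} Let $|s|\le1/\nu$. In $B(s_0+s)=\int f_\lambda(s+s_0-r)\Xi'(r)\dd r$, the region $|r|>\nu^{-5}$ contributes at most $C\mu\nu^{-2}\int_{\nu^{-5}}^\infty r^{-2}\dd r=C\mu\nu^3$. Cut the rest into at most $C\nu^{-8}$ intervals of length at most $\nu^3$. On each of them, replace $r$ by the midpoint in the argument of $f_\lambda$. The error is again at most $C\mu\nu^3$. After division by $B(s_0)$, we obtain at most $C\nu^{-8}$ pairs $(w_l,r_l)\in\mathbb C\times\R$ with $\sum_l|w_l|\le C/\nu$, $|r_l|\le2\nu^{-5}$ and
\begin{equation}\label{expo}
\Big|e^{i\omega s}-\sum_lw_lf_\lambda(s+r_l)\Big|\le C\nu(1+|s|),\qquad|s|\le1/\nu.
\end{equation}

\emph{Step 4: Fourier series.} Write $\psi=\sum_nc_ne^{i\pi ns}$ on $(-1,1)$. Since $\psi$ has bounded variation, $|c_n|\le CL^5\rho/(1+|n|)$. Discarding the modes $|n|>L^{13}$ costs at most $CL^{-3/2}\rho$ in $L^2$. For each remaining mode, we apply \eqref{expo} at the point $\pi ns/\omega$, with an error at most $CL^{-8}$. Taking real parts, we get for large $R$
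\[
\Big\|\psi-\sum_{|n|\le L^{13}}\sum_l\frac{\operatorname{Re}(c_nw_l)}{\lambda}\,f\Big(\frac{\pi n\lambda}{\omega}\,\cdot+\lambda r_l\Big)\Big\|_{L^2(-1,1)}\le C\rho\big(L^{-3/2}+L^{-3}\ln L\big)\le\frac\rho L.
\]
As $f$ is odd, $\theta f(r)=\theta_+f(r)+\theta_-f(-r)$ for $\theta\in\R$. This makes the coefficients non-negative and doubles their number, which is then at most $CL^{13}\nu^{-8}\le P$. They depend continuously on $\psi$, and their sum is at most $C\nu^{-1}L^5(\ln L)\rho/\lambda\le\tau/4$. The slopes and shifts do not depend on $\psi$ and are bounded by $\Sigma$.
\end{proof}

\subsection{A pulse with a prescribed wake}\label{S52}

For large $R$ we have $f(\Sigma\tau^{-2})\ge\Sigma\tau^{-2}$. So we can choose $\Lambda_j$ with $\tau^2f(\Lambda_j)=\sigma_j$ and $|\Lambda_j|\le\Sigma\tau^{-2}$.

Given $\psi\in\mathcal W$, let $h_0$ be the step function formed by $J$ consecutive blocks starting at $0$, and equal to zero elsewhere. The $j$-th block consists, in this order, of
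\begin{itemize}
\item a \emph{spike} of height $-\Lambda_j$ and length $\tau^2$,
\item a \emph{plateau} of height $b_j$ and length $t_j(\psi)$,
\item a \emph{spike} of height $\Lambda_j$ and length $\tau^2$.
\end{itemize}
The first spike will create the slope $\sigma_j$ along the direction of propagation. The plateau will then emit $t_jf(\sigma_js+b_j)$, and the second spike will remove the slope.

The total length of the blocks is at most $2P\tau^2+\tau/4\le\tau/2$. The pulse is the average
\[
h(p):=\tau^{-5}\int_{p-\tau^5}^ph_0 .
\]
It vanishes at $0$ and at $\tau$, and $\psi\mapsto h$ is continuous from $\mathcal W\subset L^2$ to $C^0([0,\tau])$. We have $|h_0|\le\Sigma\tau^{-2}$, and the total variation of $h_0$ is at most $6P\Sigma\tau^{-2}$. Therefore
\begin{equation}\label{h}
\|h-h_0\|_{L^1}\le\tau^2\Sigma,\qquad\|h\|_{L^1}\le3P\Sigma,\qquad\|h\|_\infty\le\Sigma\tau^{-2},\qquad\|h'\|_\infty\le2\Sigma\tau^{-7}.
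\end{equation}

\begin{lemma}\label{Lwake}
Let $I=[-1,0]$ or $I=[0,1]$. Let $\tilde h\in C^0([0,\tau])$ and $\beta\in C^0(I)$ satisfy $\|\tilde h-h_0\|_{L^1}\le P^2\tau^2\Sigma$ and $\|\beta\|_\infty\le P\rho$. If $z$ is the continuous solution of
\[
z(p,s)=\tilde h(p)+\beta(s)-\int_0^p\!\!\int_0^sf(z)\qquad\text{on }[0,\tau]\times I,
\]
then the wake $W(s):=\int_0^\tau f(z(p,s))\dd p$ satisfies $\|W-\psi\|_{L^2(I)}\le\rho$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the union of the spikes. Set
\[
\sigma(p):=-\int_{\mathcal S\cap[0,p]}f(h_0),\qquad Y(p,s):=h_0(p)+\sigma(p)s.
\]
Then $|\sigma|\le\Sigma$, $Y=b_j+\sigma_js$ on the $j$-th plateau, and $\sigma=Y=0$ after the last block. Consider
\[
r(p,s):=\sigma(p)+\int_0^pf(Y(p',s))\dd p'=\int_{\mathcal S\cap[0,p]}\big(f(Y)-f(h_0)\big)\dd p'+\int_{[0,p]\setminus\mathcal S}f(Y)\dd p'.
\]
The first integral on the right is bounded by $2P\tau^2\mu\Sigma$ and the second by $2\mu\Sigma\cdot\tau/4$. Hence $|r|\le\mu\tau\Sigma$. Taking $p=\tau$ and using \eqref{par2}, we also get
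\begin{equation}\label{wakeY}
\Big|\int_0^\tau f(Y(p,s))\dd p-\sum_jt_j(\psi)f(\sigma_js+b_j)\Big|\le2P\tau^2\mu\Sigma\le2\mu P^{-2}\rho.
\end{equation}
Now
\[
z-Y=(\tilde h-h_0)(p)+\beta(s)-\int_0^sr(p,s')\dd s'-\int_0^p\!\!\int_0^s\big(f(z)-f(Y)\big).
\]
So the quantity $\delta:=\int_0^\tau\sup_{s\in I}|z-Y|\dd p$ satisfies
\[
\delta\le P^2\tau^2\Sigma+\tau P\rho+\mu\tau^2\Sigma+\mu\tau\delta\le3P^4\tau\rho+\delta/2.
\]
Thus $\delta\le6\rho/P$. With \eqref{wakeY} and Lemma \ref{Lapp}, we conclude that
\[
\|W-\psi\|_{L^2(I)}\le\mu\delta+2\mu P^{-2}\rho+\rho/L\le\rho.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{Pmain} by a Schauder fixed-point argument}\label{S53}

\begin{proof}
Let $\|u\|_\HH\le R$, and let $\bar y$ and $\phi$ be given by Lemma \ref{Ltri} for the original non-linearity. By \eqref{flux}, $\|\phi\|_\infty\le\|\phi'\|_{L^2}\le\rho$. Consider the closed convex set
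\[
\mathcal B:=\{k\in L^2(0,1);\ \|k\|_{L^2}\le\rho\}\times\mathcal W\subset L^2(0,1)^2.
\]
To $(k,\psi)\in\mathcal B$ we associate the pulse $h$ of Section \ref{S52} and a solution $y[\xi,\eta]$ on $\Pi:=[0,1+\tau]\times[-1,\tau]$, built on four rectangles.

\medskip
\emph{Step 1: the incoming pulse.} On $[0,\tau]\times[-1,0]$, we solve
\[
y[\xi,\eta]=h(\xi)+\phi(\eta)-\int_0^\xi\!\!\int_0^\eta f(y).
\]
Then $y[0,\eta]=\phi(\eta)$ and $y[\xi,0]=h(\xi)$. In particular $y[\tau,0]=0$. Since $\psi=0$ on $(-1,0)$, Lemma \ref{Lwake} shows that the wake has norm at most $\rho$ in $L^2(-1,0)$. Hence
\begin{equation}\label{after}
|y[\tau,\eta]|\le2\rho,\qquad\eta\in[-1,0].
\end{equation}

\emph{Step 2: the reflection.} On $[0,\tau]^2$, we solve
\[
y[\xi,\eta]=h(\xi)-h(\eta)-\int_0^\xi\!\!\int_0^\eta f(y).
\]
The solution is antisymmetric, so it vanishes on the diagonal, which is the line $x=0$. On this square, $\|y\|_{L^1}\le2\tau\|h\|_{L^1}+\mu\tau^2\|y\|_{L^1}$, hence $\|y\|_{L^1}\le12P\tau\Sigma$. Put $\tilde h(\eta):=-y[\tau,\eta]$ for $\eta\in[0,\tau]$. Then $\tilde h(0)=\tilde h(\tau)=0$ and $\|\tilde h-h\|_\infty\le12\mu P\tau\Sigma$. By \eqref{h},
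\begin{equation}\label{refl}
\|\tilde h-h_0\|_{L^1}\le13\mu P\tau^2\Sigma\le P^2\tau^2\Sigma.
\end{equation}

\emph{Step 3: between the two passages of the pulse.} On $[\tau,1+\tau]\times[-1,0]$, we solve
\[
y[\tau+s,\eta]=y[\tau,\eta]+\int_0^sk-\int_\tau^{\tau+s}\!\!\int_{-1}^\eta f(y).
\]
This problem is solved forward in time, so Lemma \ref{Len} applies. With \eqref{after} and $2G(2\rho)\le4\mu\rho^2$, it gives $\|\partial_\xi y[\cdot,\eta]\|_{L^2}\le3\sqrt\mu\,\rho$, and then $|y|\le5\sqrt\mu\,\rho$ on this square. For $s\in[0,1]$, set
\[
b(s):=y[\tau+s,0],\qquad\psi^+(s):=\int_{-1}^0f(y[\tau+s,\eta])\dd\eta.
\]
Then
\begin{equation}\label{mid}
b(0)=0,\qquad b'=k-\psi^+,\qquad\|b\|_\infty\le P\rho,\qquad\|\psi^+\|_{H^1}\le8\mu^{3/2}\rho\le L^5\rho.
\end{equation}

\emph{Step 4: the outgoing pulse.} On $[\tau,1+\tau]\times[0,\tau]$, we put $y[\tau+s,\eta]:=-z(\eta,s)$, where
\[
z(\eta,s)=\tilde h(\eta)-b(s)-\int_0^\eta\!\!\int_0^sf(z).
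\]
As $f$ is odd, $y$ solves the equation. It agrees with Steps 2 and 3 on the common sides. By \eqref{refl}, \eqref{mid} and Lemma \ref{Lwake}, the wake $W$ of $z$ satisfies $\|W-\psi\|_{L^2(0,1)}\le\rho$. On the last characteristic we have
\begin{equation}\label{last}
y[\tau+s,\tau]=\int_0^s(k-\psi^++W),\qquad s\in[0,1].
\end{equation}

\emph{Step 5: the fixed point.} By the estimates above, the map
\[
(k,\psi)\longmapsto(\psi-W,\ \psi^+)
\]
sends $\mathcal B$ into itself. It is continuous, since the data of the four Goursat problems depend continuously on $(k,\psi)$ in the uniform norm. For fixed $R$, the truncated function $f$ is bounded and Lipschitz. Hence \eqref{transport} and \eqref{mid} show that $W$ stays in a bounded subset of $H^1(0,1)$. The range of the map is therefore relatively compact in $L^2(0,1)^2$, and Schauder's theorem provides a fixed point. There $k-\psi^++W=0$, so $y[\tau+s,\tau]=0$ by \eqref{last}. In the original variables, $y$ vanishes on the characteristic $t=1+2\tau+x$.

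\medskip
\emph{Step 6: the control.} The rectangles of Steps 1, 2 and 4 have area at most $\tau\le1/(2\mu)$. On each of them, $\|y\|_\infty$ is thus at most twice the sum of the uniform norms of the data. With Step 3, this gives
\[
\|y\|_{L^\infty(\Pi)}\le C\Sigma\tau^{-2}\le CR^{7/4}<R^2.
\]
So $y$ solves the equation with the original non-linearity on $\Pi$.

The region $\{0\le x\le1,\ 1-x\le t\le1+2\tau+x\}$ is contained in $\Pi$. We restrict $y$ to it, and extend it by $\bar y$ below and by $0$ above. Since $2+2\tau\le T$ for large $R$, the function $v:=\partial_xy(1,\cdot)$ is a null control for $u$ in time $T$.

Finally, we integrate the equation along the characteristics of $\Pi$. Up to errors bounded by $2\mu\|y\|_{L^\infty(\Pi)}$, the derivative $\partial_\xi y$ equals $h'(\xi)$ for $\xi<\tau$ and $0$ for $\xi>\tau$. Up to the same errors, $\partial_\eta y$ equals $\phi'(\eta)$ for $\eta<0$ and $-h'(\eta)$ for $\eta>0$. By \eqref{h},
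\[
\|v\|_{L^2(0,T)}\le C\big(\rho+\Sigma\tau^{-7}+\mu\Sigma\tau^{-2}\big)\le C\,\frac{\lambda^8}{P^6\rho^7}\le R\,(\lambda/R)^8.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

\begin{proof}
We return to the untruncated $f$. Let $R:=\|u\|_\HH$ be large. Proposition \ref{Pstate}, with $\mathcal N\ge R$ and $\iota=0$, gives $\cC_T(u)\ge R/(C\ln^4R)\ge R/\ln^5R$.

For the upper bound we need admissible amplitudes. By \eqref{H} and dominated convergence, $\Gamma(\lambda)\sim c_f\ln^2\lambda$. Fix $\eps\in(0,\frac18)$, and let $\lambda_i:=2^iR^{1+\eps}$ for $0\le i\le n:=\lfloor\eps L/\ln2\rfloor$. Then
\[
\sum_{i<n}\big(\Gamma(2\lambda_i)-\Gamma(\lambda_i)\big)=\Gamma(\lambda_n)-\Gamma(\lambda_0)\sim c_f\big((1+2\eps)^2-(1+\eps)^2\big)L^2.
\]
The sum has at most $L$ terms. So, for large $R$, some $\lambda_i\in[R^{1+\eps},R^{1+2\eps}]$ is admissible, and Proposition \ref{Pmain} gives $\cK_T(R)\le R^{1+16\eps}$. As $\eps$ is arbitrary, this proves the first assertion and the last case of Theorem \ref{T1}.

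For the model \eqref{model}, $|f'(2r)-f'(r)|\le C\ln(e+|r|)$, and $f'(2r)-f'(r)\sim2c_f\ln2\,\ln|r|$ at infinity. Dominated convergence gives $\Gamma(2\lambda)-\Gamma(\lambda)\sim2c_f\ln2\,\ln\lambda$. Every large $\lambda$ is therefore admissible. The choice $\lambda=P^6\rho=RL^{1202}$ gives the upper bound with $N=10^4$.
\end{proof}

\begin{remark}\label{Rlin}
The linear equation with the constant potential $m^2$ behaves differently. The function
\[
\varphi(x,t):=\sum_{\omega\in\pi(\mathbb Z+1/2)}e^{-\omega^2/m}\sin(\omega/2)\sin(\omega x)\cos\big(t\sqrt{m^2+\omega^2}\big)
\]
solves it with homogeneous boundary conditions, and $\|\varphi(\cdot,0)\|_{L^2(\Omega)}$ is bounded below for $m\ge1$. By Poisson's formula, $\varphi(1,t)$ is a series, with bounded coefficients, of the values at $x\in\mathbb Z+\frac12$ of
\[
\int_\R e^{i\omega x-\omega^2/m}\cos\big(t\sqrt{m^2+\omega^2}\big)\dd\omega.
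\]
Take $\eps:=1/(4+4T^2)$ and shift the contour by $\pm i\eps m$. Since $|\operatorname{Im}\sqrt{m^2+(\omega\pm i\eps m)^2}|\le2\eps|\omega|$, the integral is bounded by $C\sqrt m\,e^{-\eps m(|x|-1/4)}$ for $0\le t\le T$. Hence $|\varphi(1,t)|\le C\sqrt m\,e^{-\eps m/4}$. For $m^2=c_f\ln^2R$, the observability constant is thus at least a positive power of $R$, for every $T$. See \cite{Yax26} for exponential lower bounds of this kind on manifolds.
\end{remark}

\section{Comparison with numerical simulations}\label{S6}

In \cite[Tables 1 and 3]{Cla24}, null controls are computed by a least-squares algorithm for \eqref{model} with $c_f=-1$, $T=3$ and $u=c_{u_0}(\cos(\pi x)-1,\,0)$. The opposite of this profile satisfies the assumptions of Theorem \ref{T2} with $a=0$. The minimal cost is therefore $c_{u_0}^{\,e+o(1)}$, with $e=2.718\ldots$ The table shows the reported norms, and the slopes of $\ln\|v\|_{L^2}$ against $\ln c_{u_0}$ between consecutive columns.

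\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$c_{u_0}$&$20$&$50$&$100$&$500$\\
\hline
$\|v\|_{L^2(0,T)}$ in \cite{Cla24}&$6.003\times10^2$&$6.700\times10^3$&$4.399\times10^4$&$2.974\times10^6$\\
\hline
slope&--&$2.63$&$2.71$&$2.62$\\
\hline
\end{tabular}
\end{center}

These controls are not computed as minimizers of the $L^2$ norm, so the agreement is an observation and not a consequence of our results. What Theorem \ref{T2} does show is that no algorithm, and no larger fixed time $T$, can give an asymptotic exponent below $e$ for these data.

\section{Conclusion and perspectives}\label{S7}

Under \eqref{H}, the growth exponent of the null control cost of \eqref{sys} is now known for every $T\ge2$. For $c_f<0$ it is fixed by the growth of the solution before the control arrives, and extra time does not lower it. For $c_f>0$ it has the same value at $T=2$, and any extra time lowers it to $1$.

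Some questions remain open.
\begin{enumerate}
\item \textbf{Lower order factors.} We did not optimize $N$, and the proof of Theorem \ref{T3} requires extremely large data. We do not know the exact order of $\cK_T(R)/R$ for \eqref{model} with $c_f>0$ and $T>2$.
\item \textbf{Other profiles.} Theorem \ref{T2} uses a sign condition on $u$, and the worst data for $c_f>0$, $T=2$ depend on $R$. The exponent along an arbitrary fixed ray is not determined in these two cases.
\item \textbf{Algorithms.} The methods of \cite{Zua93,MT22,Cla24} select a control of minimal norm for a linearized equation. In view of Remark \ref{Rlin}, it is natural to ask whether they miss the exponent $1$ when $c_f>0$ and $T>2$.
\end{enumerate}

\end{document}
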